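\documentclass[aps,nopacs,nokeys,11pt,twoside]{revtex4}

\usepackage{amsmath,amssymb,latexsym,revsymb}
\usepackage{theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\qed}{\hfill$\Box$}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\qed\par\medskip}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{{\openone}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
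\newcommand{\cN}{{\mathcal N}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cvartheta}{{\widetilde\vartheta}}
\newcommand{\calpha}{{\widetilde\alpha}}
\newcommand{\Galpha}{{\widehat\alpha}}
\newcommand{\CE}{C_{0E}}
\newcommand{\CG}{\widehat{C}_{0E}}

\begin{document}

\title{Entanglement-assisted zero-error capacity: \protect\\
       universal activators and an undecidable threshold problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\CE$ be the zero-error classical capacity of a quantum channel assisted
by finite-dimensional entanglement. It is bounded from above by the logarithm of
the quantum Lov\'asz function $\cvartheta$, and also by the generalised capacity
$\CG$ of Duan, Severini and Winter, whose encoders need not preserve the trace.
We show that each of these bounds is attained, for all channels, in the presence
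of one fixed auxiliary channel. There are channels $\Lambda$ and $\Gamma$, with
input dimensions $12$ and $6$ and capacity one bit each, such that for every
non-commutative graph $S$, as $k\to\infty$,
\[
  \CE(S\ox\Lambda^{\ox k})-k \to \log\cvartheta(S), \qquad
  \CE(S\ox\Gamma^{\ox k})-k \to \CG(S).
\]
We identify $\CG$ as the regularisation of a version of $\cvartheta$ that counts
positive and negative eigenvalues.

From this we deduce that the exact comparison of $\CE$ with a given rate is
undecidable. No algorithm can tell, given a classical graph $G$ with
$\alpha(G)=\vartheta(G)=4$, whether entanglement raises the zero-error capacity
of the quantum channel $G\ox\Gamma$ above its unassisted value of three bits.
Whether $\CE$ can be approximated by an algorithm remains open.
\end{abstract}

\maketitle

\section{Entanglement, zero-error capacity and the Lov\'asz bound}
\label{sec:intro}

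The number of messages that a classical channel can carry without any error is
the independence number $\alpha(G)$ of its confusability graph. Its growth rate
over many uses is Shannon's zero-error capacity $C_0(G)$~\cite{Shannon}, and
Lov\'asz~\cite{Lovasz} bounded this rate by $\log\vartheta(G)$, where $\vartheta(G)$
is the value of a semidefinite programme. (Logarithms are binary.)

Duan, Severini and Winter~\cite{DSW} carried this theory over to quantum
channels. For a channel with input space $A$ and Kraus operators $K_j$, the role of
the graph is taken by $S=\operatorname{span}\{K_j^\dagger K_k\}<\cL(A)$. The
subspaces that occur are those with $\1\in S=S^\dagger$, and they are called
\emph{non-commutative graphs}. We write $S^\perp$ for the Hilbert-Schmidt
complement, and identify a classical graph $G$ with
$\operatorname{span}\{\ketbra{x}{y}: x=y \text{ or } x\sim y\}$. Using two
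channels side by side corresponds to $S\ox S'$, and their disjoint union to
$S\oplus S'$. The noiseless classical channel on $n$ letters has as its graph the
diagonal algebra $I_n<\cL(\CC^n)$, so that $S^{\oplus n}=S\ox I_n$. All Hilbert
spaces belonging to channels and codes are finite-dimensional.

Shared entanglement can increase the number of error-free
messages~\cite{CLMW,LMMOR}. In the formulation of~\cite{DSW}, the assisted
independence number $\calpha(S)$ is the largest $N$ for which there are a space
$R$, a state $\rho$ on $A\ox R$ and unitaries $W_1,\ldots,W_N$ with
\begin{equation}
  \label{eq:dsw}
  W_m\rho W_{m'}^\dagger\in S^\perp\ox\cL(R) \qquad (m\neq m').
\end{equation}
If the $W_m$ are only asked to be invertible, one obtains the \emph{generalised}
independence number $\Galpha(S)$. This relaxation describes a sender who is allowed
to postselect, so it has no evident physical meaning. The corresponding capacities
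are
\[
  \CE(S)=\lim_{n\to\infty}\frac1n\log\calpha(S^{\ox n})
  \;\leq\;
  \CG(S)=\lim_{n\to\infty}\frac1n\log\Galpha(S^{\ox n}).
\]
The main result of~\cite{DSW} concerns the function
\begin{equation}
  \label{eq:theta}
  \cvartheta(S)=1+\sup\bigl\{\lambda_{\max}(T):
      T=T^\dagger\in S^\perp\ox\cL(R),\ T\geq-\1\bigr\},
\end{equation}
where $R$ is arbitrary. It is given by a semidefinite programme, it is
multiplicative, it agrees with $\vartheta$ on classical graphs, and it is at least
$\calpha(S)$. Hence $\CE\leq\log\cvartheta$; for classical graphs this was found
independently by Beigi~\cite{Beigi}.

When a small error is tolerated, entanglement makes the capacity additive and gives
it a simple formula~\cite{BSST}. Accordingly, the central question of~\cite{DSW}
was whether $\CE=\log\cvartheta$. That paper also pointed out that none of its
capacities was known to be decidable, and asked how $\CG$ is related to $\CE$ and to
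$\cvartheta$. The equality was refuted by Wang and Duan~\cite{WangDuan} for quantum
channels, and recently by Li~\cite{Li} for classical ones; Li also deduced that
$\CE$ is not additive. This leaves two questions. Does $\cvartheta$ measure
anything that entanglement can achieve? And could $\CE$ be given by a different
semidefinite programme?

On the first question, two results for classical graphs come closest. Duan and
Winter~\cite{DuanWinter} interpreted $\vartheta$ as a capacity assisted by
no-signalling correlations, which are stronger than entanglement. Ac\'in
\emph{et al.}~\cite{ADRSW} proved that
$\sup_H\alpha(G\ox H)/\vartheta(H)=\vartheta(G)$, with auxiliary graphs $H$ that
depend on $G$ and on the accuracy. On the second, Bhattacharyya, Mehta and
Zhao~\cite{BMZ} showed that a restricted, one-shot version of the assisted
zero-error capacity is uncomputable, and the ordinary quantum capacity has been
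shown to be uncomputable in~\cite{Qunc}. Neither result concerns the asymptotic
quantity $\CE$.

\medskip
Here we answer both questions, by finding out how to turn a postselected code into
a physical one. Section~\ref{sec:codes} introduces codes whose messages may leave
the receiver in different states, and section~\ref{sec:diagonal} reduces their
repair to a counting problem. In section~\ref{sec:activators} we construct two
fixed graphs $\Lambda$ and $\Gamma$ of capacity one bit, such that for all $S$,
\[
  \lim_{k\to\infty}\bigl[\CE(S\ox\Lambda^{\ox k})-k\bigr]=\log\cvartheta(S),
  \qquad
  \lim_{k\to\infty}\bigl[\CE(S\ox\Gamma^{\ox k})-k\bigr]=\CG(S)
\]
(Theorems~\ref{thm:theta} and~\ref{thm:gamma}). In section~\ref{sec:undecidable} we
use the second identity to prove that it is undecidable whether
$\CE(G\ox\Gamma)>3$ for a given classical graph $G$
(Theorem~\ref{thm:undecidable}). Section~\ref{sec:applications} contains
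applications, among them the solution of the test case proposed in~\cite{DSW}, and
section~\ref{sec:open} lists what we could not settle.

\section{Codes with unequal marginals}
\label{sec:codes}

An encoder cannot change the receiver's half of the shared state. It will be
convenient to drop this constraint at first, and to restore it at the end.

\begin{definition}
  A \emph{code} for $S<\cL(A)$ on a Hilbert space $B\neq0$ is a finite list of linear
  maps $E_m:B\to A\ox R$, its \emph{messages}, such that
  \[
    E_mE_{m'}^\dagger\in S^\perp\ox\cL(R)\qquad(m\neq m').
  \]
  The operator $\rho_m=E_m^\dagger E_m$ on $B$ is the \emph{marginal} of $m$.
  Zero maps are allowed.
\end{definition}

Then $\calpha(S)$ is the largest size of a code whose marginals are equal and
nonzero, and $\Galpha(S)$ is the largest size of a code whose marginals are
invertible. Indeed, eq.~(\ref{eq:dsw}) gives the code $E_m=W_m\sqrt\rho$ on the
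support of $\rho$. Conversely, $E_m=W_mE_1$ for a unitary $W_m$ if $\rho_m=\rho_1$, and
for an invertible $W_m$ if both maps are injective; take
$\rho\propto E_1E_1^\dagger$.

A code stays a code if all its messages are multiplied by one scalar, or from the
right by one unitary. There are also two ways of combining codes.
\begin{itemize}
  \item \emph{Juxtaposition.} Codes for $S$ on $B$ and on $B'$, extended by zero,
    together form a code for $S$ on $B\oplus B'$.
  \item \emph{Stacking.} Let $(E_m)$ and $(E_m')$ be codes for $S$ and $S'$ on the
    same space, with the same index set. The maps
    $\ket b\mapsto E_m\ket b\oplus E_m'\ket b$ form a code for $S\oplus S'$, with
    marginals $\rho_m+\rho_m'$. This is because $(S\oplus S')^\perp$ contains all
    off-diagonal blocks. By first padding the two lists with zero maps, we may
    also simply concatenate them.
\end{itemize}
In both cases the spaces $R$ are embedded into a common one.

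The next lemma says that a noiseless channel contributes only its own capacity. The
argument, by borrowing and returning the noiseless channel, is a familiar one;
cf.~\cite{DuanWang}.

\begin{lemma}
  \label{lemma:borrow}
  For all $S$ and $K$, $\CG(S\ox I_K)\leq\CG(S)+\log K$.
\end{lemma}
\begin{proof}
It is enough to show that $N:=\Galpha(S\ox I_K)\leq K2^{\CG(S)}$, since this can then
be applied to $S^{\ox n}$ and $K^n$. A message for $S\ox I_K$ has components
$E_{m,j}$, $j=1,\ldots,K$, and for each $j$ these form a code for $S$. If
$S^\perp=0$, the ranges of the $E_{m,j}^\dagger$ are orthogonal for fixed $j$. Then
$N|B|\leq\sum_{m,j}\rk E_{m,j}\leq K|B|$, as required.

Otherwise take a Hermitian $0\neq T\in S^\perp$, with positive and negative parts
$T_\pm$. The code $\sqrt{T_+}\pm\sqrt{T_-}$ and its tensor powers show that
$a_n:=\Galpha(S^{\ox n})\geq2^n$. Let $(F_j)$ attain $a_n$, and put
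$t=\lfloor a_n/K\rfloor$. Concatenation gives a code $(E_m)$ for $S\ox I_{tK}$ with $tN$
messages and invertible marginals. Consider
\[
  E_m'=\sum_{j=1}^{tK}E_{m,j}\ox F_j\ox\ket j ,
\]
with the last factor included in $R$. For $m\neq m'$, the terms of
$E_m'E_{m'}'^\dagger$ with $j=j'$ lie in $(S\ox S^{\ox n})^\perp\ox\cL(R)$ because of their
first factor, and those with $j\neq j'$ because of their second. The $E_m'$ are
injective. Thus $a_{n+1}\geq\lfloor a_n/K\rfloor N$, and since $a_n\to\infty$ we get
$\CG(S)\geq\log(N/K)$.
\end{proof}

Invertibility of a marginal is a statement about its rank. This suggests changing
eq.~(\ref{eq:theta}), which compares the sizes of the extreme eigenvalues of $T$, so
that it compares the numbers $n_+(T)$ and $n_-(T)$ of positive and negative
eigenvalues.

\begin{definition}
  The \emph{inertia ratio} of $S$ is
  \[
    \iota(S)=1+\sup\left\{\frac{n_+(T)}{n_-(T)}:
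        0\neq T=T^\dagger\in S^\perp\ox\cL(R)\right\},
  \]
  where $R$ is arbitrary, and $\iota(S)=1$ if $S^\perp=0$.
\end{definition}

Every such $T$ is traceless, so the denominator is not zero. For adjacency matrices,
$1+n_+/n_-$ was introduced by Elphick and Wocjan~\cite{EW} as a lower bound on the
chromatic number.

\begin{lemma}
  \label{lemma:rank}
  $\iota(S)$ is the least constant $c$ such that $\rk P\leq c\rk Q$ whenever
  $P,Q\geq0$ and $P-Q\in S^\perp\ox\cL(R)$. Furthermore, $\Galpha(S)\leq\iota(S)$.
\end{lemma}
\begin{proof}
For $T=P-Q$ we have $n_-(T)\leq\rk Q$ and $P\leq Q+T_+$. Hence
$\rk P\leq\rk Q+n_+(T)\leq\iota(S)\rk Q$. The choice $P=T_++T_-$, $Q=2T_-$ shows that no
smaller constant works.

Given a code with $N$ injective messages, let
$Q=\sum_{m,m'}E_mE_{m'}^\dagger\ox\ketbra{m}{m'}$, and let $P$ be the part of this sum
with $m=m'$. Then $\rk Q\leq|B|$ and $\rk P=N|B|$.
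\end{proof}

\section{Diagonal codes}
\label{sec:diagonal}

Since no error is allowed, marginals have to be made equal exactly. This is easy
if each of them is already a piece of one diagonal matrix.

\begin{definition}
  Let $X$ be a nonempty finite set of \emph{points} with \emph{weights} $w(x)>0$.
  A code on $\CC X$ is \emph{diagonal} if there are subsets $X_m\subset X$ with
  $\rho_m=\sum_{x\in X_m}w(x)\proj x$. The \emph{load} of a point $x$ is the number of
  $m$ with $x\in X_m$.
\end{definition}

All weights of a diagonal code may be rescaled by a common factor, and diagonal
codes on disjoint sets may be juxtaposed. Diagonal codes for $S$ and $S'$ on the same
weighted set concatenate to one for $S\oplus S'$, and then \emph{the loads add}.
Finally, if $c\leq\alpha(S)$, every weighted set carries a diagonal code for $S$ of
constant load $c$. For this, take an independent set $\{\ket{\phi_m}\}$ of size $c$, use
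$E_m=\sqrt{w(x)}\ketbra{\phi_m}{x}$ on each single point, and juxtapose.

The value of a diagonal code is its smallest load:

\begin{lemma}
  \label{lemma:complete}
  If $S$ has a diagonal code with $M$ messages and smallest load $c$, then
  $\calpha(S\oplus I_M)\geq M+c$.
\end{lemma}
\begin{proof}
Add $c$ zero messages. Each point $x$ is now missing from at most $M$ of the sets
$X_m$. Give these $m$ distinct letters $j(m,x)\in\{1,\ldots,M\}$, and put
\[
  F_m=\sum_{x\notin X_m}\sqrt{w(x)}\,\bigl(\ket{j(m,x)}\ox\ket x\bigr)\bra x .
\]
This is a code for $I_M$, with $R=\CC X$. When it is stacked with the given code,
every marginal becomes $\sum_xw(x)\proj x$.
\end{proof}

Our diagonal codes all come from the following construction. Call a vector in $\CC^L$
\emph{unimodular} if all its entries have modulus one.

\begin{lemma}
  \label{lemma:dephase}
  Suppose that $S$ has a code with $N$ messages on
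  $B=\CC X_+\oplus(\CC X_-\ox\CC^L)$, with marginals
  \[
    \rho_m=\sum_{x\in X_+}w(x)\proj x\ \oplus\
           \sum_{y\in X_-}\frac{w(y)}{L}\proj y\ox\proj{z_{y,m}},
  \]
  where $w>0$ and the $\ket{z_{y,m}}$ are unimodular. Then $S^{\oplus L}$ has a diagonal
  code in which
  \begin{itemize}
    \item each $x\in X_+$ contributes $L$ points of weight $w(x)$ and load $NL$;
    \item each $y\in X_-$ contributes $L^2$ points of weight $w(y)$ and load $N$.
  \end{itemize}
\end{lemma}
\begin{proof}
Juxtapose $L$ copies, to get the messages $E_{m,t}=E_m\ox\bra t$, $t\in\ZZ_L$, on
$B\ox\CC^L$. Let $U$ be the unitary that acts on $\CC X_+\ox\CC^L$ by the cyclic shift of
$t$, and on $\CC X_-\ox\CC^L\ox\CC^L$ as $\1\ox D\ox\1$, where
$D=\operatorname{diag}(e^{2\pi ij/L})_j$. Stack the $L$ codes $(E_{m,t}U^{-l})$,
$l\in\ZZ_L$. For unimodular $\ket z$ one has $\sum_lD^l\proj zD^{-l}=L\1$. So the marginal
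of $(m,t)$ is
\[
  \sum_lU^l(\rho_m\ox\proj t)U^{-l}
   =\sum_{x\in X_+}w(x)\proj x\ox\1\ \oplus\ \sum_{y\in X_-}w(y)\proj y\ox\1\ox\proj t ,
\]
from which the loads can be read off.
\end{proof}

Both $\cvartheta$ and $\iota$ are witnessed by a single Hermitian operator, and any such
operator gives a code of this kind.

\begin{lemma}
  \label{lemma:simplex}
  Let $0\neq T=T^\dagger\in S^\perp\ox\cL(R)$ and $L\geq1$. Then $S^{\oplus L}$ has a
  diagonal code in which, counting eigenvalues with multiplicity,
  \begin{itemize}
    \item each eigenvalue $\lambda>0$ contributes $L$ points of weight $\lambda$ and
          load $L(L+1)$;
    \item each eigenvalue $-\mu<0$ contributes $L^2$ points of weight $L\mu$ and
          load $L+1$.
  \end{itemize}
\end{lemma}
\begin{proof}
Let $T=\sum_x\lambda_x\proj{p_x}-\sum_y\mu_y\proj{q_y}$ be a spectral decomposition.
With $\zeta=e^{2\pi i/(L+1)}$, the unimodular vectors
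$\ket{z_m}=\sum_{j=1}^L\zeta^{mj}\ket j$, $m=0,\ldots,L$, have pairwise inner products $-1$.
Therefore the maps
\begin{equation}
  \label{eq:simplex}
  E_m=\sum_x\sqrt{\lambda_x}\,\ketbra{p_x}{x}
      +\sum_y\sqrt{\mu_y}\,\ket{q_y}\bigl(\bra y\ox\bra{z_m}\bigr)
\end{equation}
satisfy $E_mE_{m'}^\dagger=T$ for $m\neq m'$. Their marginals are as in
Lemma~\ref{lemma:dephase}, with $N=L+1$, $w(x)=\lambda_x$ and $w(y)=L\mu_y$.
\end{proof}

By itself this code is of little use, because its smallest load is only $L+1$. However,
its \emph{mean} load per copy of $S$ tends to $1+n_+(T)/n_-(T)$ as $L\to\infty$. And if
$T\geq-\1$ and $L<\lambda_{\max}(T)$, its \emph{heaviest} points have load $L+1$ per copy.
So we look for one channel that can even out loads, and for another that can use heavy
points to raise the load of light ones.

\section{Two universal activators}
\label{sec:activators}

For a non-commutative graph $\Xi$ with $\alpha(\Xi)\geq2$, define the \emph{activated
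capacity}
\[
  C^\Xi(S)=\lim_{k\to\infty}\bigl[\CE(S\ox\Xi^{\ox k})-k\bigr].
\]
The sequence is non-decreasing, because $\CE$ is superadditive. Letting $k$ run through
the multiples of $n$, we see that
\begin{equation}
  \label{eq:power}
  C^\Xi(S^{\ox n})=nC^\Xi(S).
\end{equation}

Our constructions produce codes for disjoint unions. To pass to tensor products we use
the duality theorem of Li and Zuiddam~\cite{LZ}, an instance of Strassen's spectral
theorem~\cite{Strassen}. It provides a set $\cX$ of real functions on non-commutative
graphs with the following properties. Each $f\in\cX$ is additive under $\oplus$ and
multiplicative under $\ox$, and satisfies $f(I_n)=n$ and $f\geq\calpha$. Moreover,
whenever $\calpha(S)\geq2$,
\begin{equation}
  \label{eq:duality}
  2^{\CE(S)}=\min_{f\in\cX}f(S).
\end{equation}

\begin{lemma}
  \label{lemma:activate}
  Let $\alpha(\Xi)\geq2$, $a\geq1$ and $\kappa>0$. If $S^{\oplus a}\oplus\Xi^{\oplus b}$ has
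  a diagonal code in which all loads are at least $a\kappa+2b$, then
  $C^\Xi(S)\geq\log\kappa$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:complete}, every $f\in\cX$ satisfies $af(S)+bf(\Xi)\geq a\kappa+2b$.
Also $f(S)\geq1$ and $f(\Xi)\geq2$. Given $\delta>0$, choose $k\geq1$ with
$(1+\delta)^k\geq\kappa$. If $f(\Xi)\geq2(1+\delta)$, then $f(S\ox\Xi^{\ox k})\geq2^k\kappa$.
If not, then $f(S)\geq\kappa-2b\delta/a$. In either case
\[
  f(S\ox\Xi^{\ox k})\geq2^k(\kappa-2b\delta/a).
\]
Apply eq.~(\ref{eq:duality}) and let $\delta\to0$.
\end{proof}

We begin with the Lov\'asz bound. The activator must have $\cvartheta=\alpha=2$. We
arrange this by giving its complement a dominant part with symmetric spectrum. Next to
it we place a part of smaller norm, which $\cvartheta$ cannot see but which carries more
messages.

\begin{definition}
  For $g\in\FF_2^2$ let $Z_g=\sum_{h\in\FF_2^2}(-1)^{g\cdot h}\proj h\in\cL(\CC^4)$. The
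  graph $\Lambda<\cL(\CC^{12})$ is the orthogonal complement of the space of matrices
  \begin{equation}
    \label{eq:lambda}
    T(a,b)=\frac16\sum_{g\neq0}(a_g+b_g)Z_g\ \oplus\
       \bigoplus_{g\in\FF_2^2}\begin{pmatrix}0&a_g\\ b_g&0\end{pmatrix},
    \qquad a_g,b_g\in\CC .
  \end{equation}
\end{definition}

These matrices are traceless and their span is closed under the adjoint, so $\Lambda$ is
a non-commutative graph.

\begin{lemma}
  \label{lemma:lambda}
  $\alpha(\Lambda)=\cvartheta(\Lambda)=2$. If $0<w'\leq w/3$, then $\Lambda^{\oplus2}$ has a
  diagonal code on $32$ points: $24$ of weight $w$ and load $4$, and $8$ of weight $w'$
  and load $8$.
\end{lemma}
\begin{proof}
The two basis vectors of the block $g=0$ form an independent set. A Hermitian
$T\in\Lambda^\perp\ox\cL(R)$ has the form~(\ref{eq:lambda}) with $a_g\in\cL(R)$ and
$b_g=a_g^\dagger$. Let $\mu=\max_g\|a_g\|$. The first summand has norm at most $\mu$, so
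$\|T\|=\mu$, and $-\mu$ is an eigenvalue. Hence $T\geq-\1$ implies $\lambda_{\max}(T)\leq1$,
and $\cvartheta(\Lambda)\leq2$.

For the code we may assume $w=1$ and $w'=\frac13\cos\theta$. For $g\neq0$ and
$\epsilon=\pm1$, let $\ket{p_{g,\epsilon}}=(e^{i\theta}\ket0+\epsilon\ket1)/\sqrt2$ in the
block $g$, so that
\[
  \sum_\epsilon\epsilon\proj{p_{g,\epsilon}}
   =\begin{pmatrix}0&e^{i\theta}\\ e^{-i\theta}&0\end{pmatrix}.
\]
For $m\in\FF_2^2$, let $\ket{z_{g,\epsilon,m}}\in\CC^2$ have the entries $(-1)^{m\cdot h}$,
where $h$ runs over the two solutions of $(-1)^{g\cdot h}=\epsilon$. For $m\neq m'$,
\[
  \braket{z_{g,\epsilon,m}}{z_{g,\epsilon,m'}}
   =\sum_{h\in\FF_2^2}\frac{1+\epsilon(-1)^{g\cdot h}}{2}(-1)^{(m+m')\cdot h}
   =2\epsilon\,\delta_{g,m+m'} .
\]
Define four maps on $\CC^4\oplus(\CC^6\ox\CC^2)$ by
\[
  E_m=\sqrt{w'}\,Z_m\ \oplus\ \frac1{\sqrt2}\sum_{g\neq0,\,\epsilon}
      \ket{p_{g,\epsilon}}\bigl(\bra{g,\epsilon}\ox\bra{z_{g,\epsilon,m}}\bigr).
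\]
For $m\neq m'$ we get $E_mE_{m'}^\dagger=T(a,\overline a)$ with
$a_g=e^{i\theta}\delta_{g,m+m'}$, so this is a code for $\Lambda$. Now apply
Lemma~\ref{lemma:dephase} with $N=4$ and $L=2$. Here $X_+$ has four elements, of weight
$w'$, and $X_-$ has six, of weight $1$.
\end{proof}

\begin{theorem}
  \label{thm:theta}
  We have $\CE(\Lambda^{\ox k})=k$ for all $k$, and for every non-commutative graph $S$,
  \[
    \lim_{k\to\infty}\bigl[\CE(S\ox\Lambda^{\ox k})-k\bigr]=\log\cvartheta(S).
  \]
\end{theorem}
\begin{proof}
The first claim and the inequality $C^\Lambda\leq\log\cvartheta$ follow from
$\alpha(\Lambda)=\cvartheta(\Lambda)=2$ and the multiplicativity of $\cvartheta$. For the
converse we show that
\begin{equation}
  \label{eq:third}
  2^{C^\Lambda(S)}\geq\frac{\cvartheta(S)-1}{3}.
\end{equation}
Applied to $S^{\ox n}$, together with eq.~(\ref{eq:power}), this gives the theorem as
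$n\to\infty$.

As $C^\Lambda\geq0$, we need only consider $1<\kappa<(\cvartheta(S)-1)/3$. Choose
$T\geq-\1$ in $S^\perp\ox\cL(R)$ with largest eigenvalue $\lambda>3\kappa$, and set
$L=\lfloor\lambda/3\rfloor$. Juxtapose $24$ copies of the code of
Lemma~\ref{lemma:simplex} for $S^{\oplus L}$. The points coming from positive eigenvalues
have load $L(L+1)\geq L\kappa$, and at least $24$ of them have weight $\lambda$. The remaining
points have weight at most $L\leq\lambda/3$, and they can be split into groups of eight
points of equal weight.

Fix one such group. Put the code of Lemma~\ref{lemma:lambda} on this group and on $24$
points of weight $\lambda$, and a code of constant load $4$ on all other points. We obtain a
diagonal code for $\Lambda^{\oplus2}$ with load $8$ on the group and load $4$ everywhere
else. Concatenate at least $L\kappa/4$ of these codes for each group, say $h$ in all, with the
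code for $S^{\oplus L}$. The result is a diagonal code for
$S^{\oplus L}\oplus\Lambda^{\oplus2h}$ with all loads at least $L\kappa+4h$. By
Lemma~\ref{lemma:activate}, $C^\Lambda(S)\geq\log\kappa$, which proves eq.~(\ref{eq:third}).
\end{proof}

The second activator has to move load in both directions, from heavy points to light ones
and back, while its own generalised capacity is one bit. Now $\CG$ does not change under an
invertible transformation of the input space~\cite{DSW}, whereas weights do. So we take a
classical graph of capacity one bit, the complement of a hexagon, and write it in a basis
that is not orthogonal.

\begin{definition}
  Let $\ket u=\ket0$ and $\ket v=\frac35\ket0+\frac45\ket1$. The graph
  $\Gamma<\cL(\CC^3\ox\CC^2)$ is given by
  \[
    \Gamma^\perp=I_3^\perp\ox\operatorname{span}\bigl\{\ketbra uv,\ketbra vu\bigr\}.
  \]
\end{definition}

\begin{lemma}
  \label{lemma:gamma}
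  We have $\alpha(\Gamma)\geq2$, and for all $S$,
  \[
    \CG(S\ox\Gamma)\leq\CG(S)+1,\qquad C_0(S\ox\Gamma)\leq\log\cvartheta(S)+1 .
  \]
  If $\frac12\leq w/w'\leq2$, then $\Gamma^{\oplus2}$ has a diagonal code on six points: two
  of weight $w$ and load $6$, and four of weight $w'$ and load $3$.
\end{lemma}
\begin{proof}
The vectors $\ket0\ket u$ and $\ket1\ket v$ form an independent set. Let $W$ be the
invertible map with $W\ket u=\ket0$ and $W\ket v=\ket1$. Then
$(\1\ox W)\Gamma^\perp(\1\ox W)^\dagger\subset\cL(\CC^3)\ox I_2^\perp$. Applying $W$ in every
factor therefore turns a code for $(S\ox\Gamma)^{\ox n}$ into a code for
$(S\ox I_2)^{\ox n}$, with the copies of $\CC^3$ included in $R$. Injective messages remain
injective, so the first inequality follows from Lemma~\ref{lemma:borrow}. An independent set
is a code on $B=\CC$, and its image has equal marginals once the vectors are normalised. Hence
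$\alpha((S\ox\Gamma)^{\ox n})\leq\calpha((S\ox I_2)^{\ox n})\leq(2\cvartheta(S))^n$.

The operator $T_\theta=e^{i\theta}\ketbra uv+e^{-i\theta}\ketbra vu$ has trace
$\frac65\cos\theta$ and determinant $-\frac{16}{25}$. Write its eigenvalues as $\lambda>0$ and
$-\mu<0$. As $\theta$ goes from $0$ to $\pi/2$, the ratio $\lambda/\mu$ goes from $4$ to $1$, so
we can choose $\theta$ with $\lambda/(2\mu)=w/w'$. Let $E_0,E_1,E_2$ be the
maps~(\ref{eq:simplex}) for $T_\theta$ and $L=2$. The maps $\ket m\ox E_m$ have the same
marginals, and form a code for $\Gamma$ because $\ketbra{m}{m'}\ox T_\theta\in\Gamma^\perp$ for
$m\neq m'$. Apply Lemma~\ref{lemma:dephase} with $N=3$ and $L=2$, and rescale the weights.
\end{proof}

\begin{theorem}
  \label{thm:gamma}
  We have $\CE(\Gamma^{\ox k})=k$ for all $k$, and for every non-commutative graph $S$,
  \[
    \lim_{k\to\infty}\bigl[\CE(S\ox\Gamma^{\ox k})-k\bigr]
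     =\CG(S)=\lim_{n\to\infty}\frac1n\log\iota(S^{\ox n})\geq\log\iota(S).
  \]
\end{theorem}
\begin{proof}
Lemma~\ref{lemma:gamma} gives the first claim, as well as $C^\Gamma(S)\leq\CG(S)$. We will
show that $C^\Gamma(S)\geq\log\iota(S)$. By Lemma~\ref{lemma:rank} and eq.~(\ref{eq:power}) it
then follows that
\[
  \frac1n\log\Galpha(S^{\ox n})\leq\frac1n\log\iota(S^{\ox n})\leq C^\Gamma(S)\leq\CG(S),
\]
and the left hand side converges to $\CG(S)$.

Let $1<\kappa<\iota(S)$, and choose a Hermitian $T\in S^\perp\ox\cL(R)$ with
$1+n_+/n_->\kappa$. The code of Lemma~\ref{lemma:simplex} for $S^{\oplus L}$ has mean load
\[
  L\,\frac{(L+1)(n_++n_-)}{n_++Ln_-}.
\]
Fix $L$ so large that this exceeds $L\kappa+2$. Choose finitely many extra points, of load
zero, whose weights fill the gaps, so that consecutive weights differ by a factor of at most
$2$. Juxtapose these points with so many copies of the code that the mean load still exceeds
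$L\kappa+2$. Call the resulting set $X$ and its load function $c$. Finally take four copies of
everything, so that each $x\in X$ stands for four points of equal weight and load.

Let $x\neq y$ have weights within a factor $2$ of each other. Put the code of
Lemma~\ref{lemma:gamma} on two copies of $x$ and all four copies of $y$, and a code of constant
load $4$ on the other points. Do the same with the other two copies of $x$, and concatenate.
This gives a diagonal code for $\Gamma^{\oplus4}$ with load $10$ at $x$, load $6$ at $y$, and
load $8$ elsewhere. Concatenating it with our code adds $8$ to all loads, and in addition
transfers two units from $y$ to $x$. Along a chain of intermediate weights we can thus transfer
two units between any two elements of $X$.

Starting from $c$, transfer two units from a maximum to a minimum as long as these differ by at
least $3$. Each such step preserves the mean and decreases the sum of the squares, so the
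process ends. At the end the minimum is within $2$ of the mean, and so it exceeds $L\kappa$. If
$h$ copies of $\Gamma^{\oplus4}$ were used, we have a diagonal code for
$S^{\oplus L}\oplus\Gamma^{\oplus4h}$ with all loads at least $L\kappa+8h$.
Lemma~\ref{lemma:activate} gives $C^\Gamma(S)\geq\log\kappa$.
\end{proof}

A single copy of the activator already shows whether there is anything to gain.

\begin{corollary}
  \label{cor:one}
  For every non-commutative graph $S$,
  \begin{align*}
    \CE(S\ox\Lambda)>\CE(S)+1 &\quad\text{iff}\quad \log\cvartheta(S)>\CE(S),\\
    \CE(S\ox\Gamma)>\CE(S)+1  &\quad\text{iff}\quad \CG(S)>\CE(S).
  \end{align*}
\end{corollary}
\begin{proof}
Let $\Xi$ be either activator. ``Only if'' holds because $\CE(S\ox\Xi)-1\leq C^\Xi(S)$.
Suppose conversely that $\CE(S\ox\Xi)=\CE(S)+1$, and let $f$ attain the minimum in
eq.~(\ref{eq:duality}) for $S\ox\Xi$. Since $f(S)\geq2^{\CE(S)}$ and $f(\Xi)\geq2$, both are
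equalities. Evaluating this $f$ on $S\ox\Xi^{\ox k}$ gives $C^\Xi(S)\leq\CE(S)$.
\end{proof}

\section{An undecidable threshold}
\label{sec:undecidable}

To prove undecidability we need an upper bound, valid for all block lengths, that is
certified by an infinite object. We also need a better code whenever that object fails to
exist. For $\CG$ both are available.

The upper bound is the tracial rank of Paulsen \emph{et al.}~\cite{PSSTW}, taken on the
complement graph. It is the von Neumann algebra version of the projective rank~\cite{MR}. For
the projective rank, a related inequality, in which the kernel of $T$ is counted in the
denominator, is due to Wocjan and Elphick~\cite{WE}.

\begin{lemma}
  \label{lemma:tracial}
  Let $G$ be a classical graph, and $\cM$ a von Neumann algebra with a faithful normal
  tracial state $\tau$. Suppose that there are projections $p_x\in\cM$ with $\tau(p_x)=1/r$
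  for all vertices $x$, and $p_xp_y=0$ for distinct non-adjacent $x,y$. Then
  $\CG(G)\leq\log r$ and $\vartheta(G)\leq r$.
\end{lemma}
\begin{proof}
For a matrix $Z$ over $\cM$, let $\rk_\tau Z$ be the value of $\tr\ox\tau$ on its support
projection. This number does not increase when $Z$ is multiplied from either side, and
$\rk_\tau(Q\ox\1)=\rk Q$ for a scalar matrix $Q$.

Let $P,Q$ be as in Lemma~\ref{lemma:rank}. Write them in a product basis $\{\ket i\}$ of
$A\ox R$, and let $x(i)$ be the vertex belonging to $\ket i$. Put
$\Pi=\sum_i\proj i\ox p_{x(i)}$. If $P_{ij}\neq Q_{ij}$, then $p_{x(i)}p_{x(j)}=0$. Therefore
\[
  Z:=\Pi(P\ox\1)\Pi=\Pi(Q\ox\1)\Pi ,
\]
and $\rk_\tau Z\leq\rk Q$. On the other hand, $P$ has a principal submatrix $P_I\geq\delta\1$
with $\delta>0$ and $|I|=\rk P$. The corresponding submatrix of $Z$ is at least $\delta\Pi_I$,
so $\rk_\tau Z\geq(\rk P)/r$. Hence $\iota(G)\leq r$. Tensor products of the $p_x$ give in the
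same way $\Galpha(G^{\ox n})\leq\iota(G^{\ox n})\leq r^n$.

The bound on $\vartheta$ is known~\cite{PSSTW}. The matrix $Y_{xy}=r^2\tau(p_xp_y)$ lies in $G$
and has diagonal $r$, and $(Y_{xy}-1)$ is the Gram matrix of the elements $rp_x-\1$. So $Y$ is
feasible for the dual programme
$\vartheta(G)=\min\{\max_xY_{xx}: Y\in G,\ (Y_{xy}-1)_{xy}\geq0\}$ of~\cite{Lovasz,DSW}.
\end{proof}

Suppose now that the vertices of $G$ are partitioned into independent sets $q$, each of size
$r$. Projections as in Lemma~\ref{lemma:tracial} must then sum to $\1$ on each $q$. So they
represent the unital complex algebra $\cA$ with one generator $e_x$ for each vertex, and the
relations
\begin{equation}
  \label{eq:algebra}
  \sum_{x\in q}e_x=1\ \text{ for every } q,\qquad
  e_xe_y=0\ \text{ for distinct non-adjacent } x,y .
\end{equation}
This is the algebra of a synchronous game~\cite{HMPS}. If the relations are contradictory,
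then a derivation of the contradiction, however long, can be made into a code.

\begin{lemma}
  \label{lemma:proof}
  In this situation, $\cA=0$ implies $\iota(G)>r$.
\end{lemma}
\begin{proof}
In the free algebra, $1$ is a linear combination of finitely many terms
$e_{s'}\,\varrho\,e_s$. Here $\varrho$ is a relator $1-\sum_{x\in q}e_x$ or $e_xe_y$, and $e_s$
denotes the monomial of a word $s$ in the vertices. Choose $\ell\geq1$ larger than the length of
every $s$ that occurs.

Introduce an unknown $\xi_s$ for each word of length $1,\ldots,\ell$. Fix one class $q_0$ and
abbreviate $\xi_\emptyset=\sum_{x\in q_0}\xi_x$. Consider the linear equations
\begin{equation}
  \label{eq:tree}
  \xi_s=\sum_{x\in q}\xi_{xs}\qquad\text{for all } q \text{ and all } s \text{ with }
  0\leq|s|<\ell .
\end{equation}
If $K$ is the number of pairs $(s,q)$ here, there are $rK$ unknowns. The equation for
$(\emptyset,q_0)$ is void, so the real coefficient matrix $M$ of the system has rank at most
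$K-1$. Put $Q=M^\top M$. Call two words \emph{exclusive} if their first letters are distinct
and non-adjacent. Let $\mathcal T$ be the real space of Hermitian $rK\times rK$ matrices
supported on exclusive pairs.

We claim that $Q+T$ is positive definite for some $T\in\mathcal T$. If not, a hyperplane
separates $Q+\mathcal T$ from the open cone of positive definite matrices. That is, there is
$0\neq\Omega\geq0$ with $\Omega\perp\mathcal T$ and $\tr\Omega Q\leq0$. Write $\Omega$ as the Gram
matrix of vectors $\xi_s$. Then $\tr\Omega Q$ is the sum of the squared norms of the residuals
in~(\ref{eq:tree}), so these vectors solve the system. Also, vectors of exclusive words are
orthogonal.

Let $\pi_x$ be the orthogonal projection onto the span of those $\xi_s$ whose word begins with
$x$. Then $\pi_x\pi_y=0$ for distinct non-adjacent $x,y$. By eq.~(\ref{eq:tree}),
$\pi_x\xi_s=\xi_{xs}$ whenever $|s|<\ell$. Consequently $\xi_s=\pi_s\xi_\emptyset$ for
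$|s|\leq\ell$, and
\[
  \Bigl(\1-\sum_{x\in q}\pi_x\Bigr)\pi_s\xi_\emptyset=0\qquad(|s|<\ell).
\]
Substitute $\pi_x$ for $e_x$ in our expression for $1$ and apply it to $\xi_\emptyset$. Every
term vanishes, so $\xi_\emptyset=0$. But then all $\xi_s$ are zero, contrary to $\Omega\neq0$.
This proves the claim.

Finally, let $x(s)$ be the first letter of $s$. The isometry
$\ket s\mapsto\ket{x(s)}\ox\ket s$ carries $\mathcal T$ into $G^\perp\ox\cL(R)$.
Lemma~\ref{lemma:rank}, applied to $P=Q+T$ and $Q$, gives $rK\leq\iota(G)(K-1)$.
\end{proof}

It remains to find graphs to which one of the two lemmas always applies, while it is
undecidable which one. Consider a finite system of linear equations over $\FF_2$, in which
equation $j$ involves the set $V_j$ of variables and has right hand side $\beta_j$. Its
\emph{solution group} $\cG$~\cite{CLS} has a generator $a_i$ for each variable and a central
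generator $J$. All generators square to $1$, the $a_i$ with $i$ in a common $V_j$ commute, and
$\prod_{i\in V_j}a_i=J^{\beta_j}$. Slofstra~\cite{Slofstra} proved that it is undecidable, given
the system, whether $J=1$ in $\cG$.

We use the usual graph of a linear system, cf.~\cite{AMRSSV}. Beforehand we split each variable
into three shares, so that all the projections get the same trace.

\begin{proposition}
  \label{prop:encode}
  From a linear system over $\FF_2$ in which every equation contains a variable and every
  variable occurs, one can compute a classical graph $G$ with $\alpha(G)\geq4$ such that
  \begin{itemize}
    \item if $J\neq1$, then $\vartheta(G)=4$ and $\CG(G)=2$;
    \item if $J=1$, then $\CG(G)>2$.
  \end{itemize}
\end{proposition}
\begin{proof}
Let $F_j=V_j\times\{1,2,3\}$. Call a subset of $F_j$ \emph{admissible} if it is not a (possibly
empty) union of triples $\{i\}\times\{1,2,3\}$. A \emph{context} consists of an equation $j$ and
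three admissible sets $U,U',U''\subset F_j$ whose symmetric difference is $\emptyset$ or $F_j$.
Its \emph{sign} is $1$ in the first case and $(-1)^{\beta_j}$ in the second. The three sets are
distinct, since otherwise one of them would be $\emptyset$ or $F_j$.

A vertex of $G$ is a context together with values
$\epsilon_U,\epsilon_{U'},\epsilon_{U''}\in\{\pm1\}$ whose product is its sign. Two distinct
vertices are non-adjacent iff they give different values to a common set. Thus the contexts
partition $G$ into independent sets of size $4$.

Suppose that $J\neq1$. Let $n$ be the number of variables, and let $z_i,z_i'$ be the standard
generators of $\ZZ_2^{2n}$. In $\cG\times\ZZ_2^{2n}$ define
\[
  g_{(i,1)}=a_iz_i,\qquad g_{(i,2)}=z_iz_i',\qquad g_{(i,3)}=z_i',\qquad
  g_U=\prod_{t\in U}g_t\quad(U\subset F_j).
\]
For fixed $j$ these elements commute and square to $1$, and $g_{F_j}=J^{\beta_j}$. If $U$ is
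admissible, then $g_U$ has a nontrivial component in $\ZZ_2^{2n}$, so $g_U\notin\{1,J\}$. Let
$\cM$ be the group von Neumann algebra, cut down by the central projection $(1-J)/2$. In $\cM$
we have $J=-\1$, and the normalised trace is $\tau(g)=\delta_{g,1}-\delta_{g,J}$. For a vertex
$x$ put
\[
  p_x=\tfrac14\bigl(\1+\epsilon_Ug_U+\epsilon_{U'}g_{U'}+\epsilon_{U''}g_{U''}\bigr).
\]
The last three terms in the bracket are commuting self-adjoint unitaries with product $\1$ and
trace $0$. So $p_x$ is a projection of trace $\frac14$. It satisfies $g_Up_x=\epsilon_Up_x$, and
likewise for $U'$ and $U''$, so distinct non-adjacent vertices get orthogonal projections. Now
Lemma~\ref{lemma:tracial} and $\alpha(G)\geq4$ give the first assertion.

For the second, we work in the algebra $\cA$ of eq.~(\ref{eq:algebra}). The $e_x$ of one context
$q$ are orthogonal idempotents with sum $1$. For a set $U$ of $q$, let $e^q_\pm$ be the sum of
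those with $\epsilon_U=\pm1$. If $U$ also belongs to $q'$, then
$e^q_+e^{q'}_-=e^q_-e^{q'}_+=0$, whence $e^q_+=e^q_+e^{q'}_+=e^{q'}_+$. So
$\gamma_U=e^q_+-e^q_-$ depends only on $U$. In each context the three elements $\gamma$ commute
and square to $1$, and their product is the sign.

For $t\neq t'$ in $F_j$, the context $\{t\},\{t'\},\{t,t'\}$ shows that $\gamma_{\{t\}}$ and
$\gamma_{\{t'\}}$ commute. An admissible $U$ with $|U|\geq2$ has an element $t$ such that
$U\setminus\{t\}$ is admissible: fix a triple that $U$ meets but does not contain, and take $t$
outside this triple if possible. The contexts $U,U\setminus\{t\},\{t\}$ then give
$\gamma_U=\prod_{t\in U}\gamma_{\{t\}}$ by induction. From the context
$\{t\},\{t'\},F_j\setminus\{t,t'\}$ we obtain
$\prod_{t\in F_j}\gamma_{\{t\}}=(-1)^{\beta_j}$. Hence
\[
  a_i\mapsto\gamma_{\{(i,1)\}}\gamma_{\{(i,2)\}}\gamma_{\{(i,3)\}},\qquad J\mapsto-1
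\]
respects all relations of $\cG$. If $J=1$ in $\cG$, then $1=-1$ in $\cA$, so $\cA=0$. By
Lemma~\ref{lemma:proof} and Theorem~\ref{thm:gamma}, $\CG(G)\geq\log\iota(G)>2$.
\end{proof}

\begin{theorem}
  \label{thm:undecidable}
  Every classical graph $G$ with $\alpha(G)=\vartheta(G)=4$ satisfies
  \[
    C_0(G\ox\Gamma)=\CE(G)+\CE(\Gamma)=3 .
  \]
  There is no algorithm that decides, given such a graph, whether $\CE(G\ox\Gamma)=3$ or
  $\CE(G\ox\Gamma)>3$. Nor is there one that decides whether $\CG(G)=2$ or $\CG(G)>2$.
\end{theorem}
\begin{proof}
For such a graph $\CE(G)=2$, and $C_0(G\ox\Gamma)=3$ by Lemma~\ref{lemma:gamma}. By
Corollary~\ref{cor:one} the two decision problems are the same. Suppose that an algorithm solves
them. We show how to decide whether $J=1$ in the solution group of a given linear system.

An equation without variables either is void or forces $J=1$, and a variable that does not occur
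is irrelevant. So we may compute the graph $G$ of Proposition~\ref{prop:encode}. The statement
$\vartheta(G)\leq4$ is a first-order sentence over the real numbers, and can be decided by
Tarski's procedure~\cite{Tarski}. If it is false, then $J=1$. If it is true, then
$\alpha(G)=\vartheta(G)=4$, and the supposed algorithm tells us whether $\CG(G)>2$, that is, whether
$J=1$. This contradicts Slofstra's theorem.
\end{proof}

\section{Applications and discussion}
\label{sec:applications}

Theorem~\ref{thm:undecidable} can be read in two further ways. It is undecidable whether
entanglement increases the zero-error capacity of a given quantum channel, even when the
unassisted capacity is known. And it is undecidable whether $\CE$ is additive on a given pair of
channels, even when one is classical, the other is fixed, and both capacities are known. The
theorem also shows that the formula $\CE=\log\cvartheta$ cannot be repaired by a better choice of
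programme:

\begin{corollary}
  No algorithm turns a rational basis of an arbitrary non-commutative graph $S$ into a
  semidefinite programme with algebraic coefficients and value $2^{\CE(S)}$, or into any
  first-order formula over the ordered field of real numbers that defines $2^{\CE(S)}$.
\end{corollary}
\begin{proof}
The graphs $G\ox\Gamma$ have rational bases, and Tarski's procedure would compare the value
with $8$.
\end{proof}

We turn to the questions of~\cite{DSW} about the generalised capacity. The first example is the
pentagon, for which $C_0=\CE=\log\sqrt5$.

\begin{corollary}
  $\CG(C_5)=\log\frac52$. In particular, $\CE(C_5\ox\Gamma)>\CE(C_5)+\CE(\Gamma)$.
\end{corollary}
\begin{proof}
The complement of $C_5$ is again a pentagon, and its adjacency matrix has three positive and two
negative eigenvalues. So $\iota(C_5)\geq\frac52$. For the upper bound, use
Lemma~\ref{lemma:tracial} with the indicator functions of the sets $\{x,x+1\}\subset\ZZ_5$. The
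last claim is an instance of Corollary~\ref{cor:one}.
\end{proof}

Thus the same classical channel is worth $\log\sqrt5$ bits next to many copies of $\Lambda$, and
$\log\frac52$ bits next to many copies of $\Gamma$. It follows that $\cvartheta$ is not an upper
bound on $\Galpha$. Nor is it a lower bound, even asymptotically. Indeed $\CG(\Gamma)=1$, whereas
the operator $\frac58\sum_{m\neq m'}\ketbra{m}{m'}\ox T_0$, with $T_0$ as in the proof of
Lemma~\ref{lemma:gamma}, has extreme eigenvalues $2$ and $-1$, so that $\cvartheta(\Gamma)\geq3$.

As a test case, \cite{DSW} proposed the graphs $S=\Delta^\perp$ whose complement is spanned by one
traceless Hermitian operator. It also asked whether $\CG(S)\leq\log(1+\dim S^\perp)$ in general.
For the test case the bound turns out to be right for $\CE$ and wrong for $\CG$. The proof uses
embezzlement~\cite{vDH}, in the form of the coherent state exchange of Leung, Toner and
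Watrous~\cite{LTW}.

\begin{proposition}
  For every traceless Hermitian $\Delta\neq0$, $\CE(\Delta^\perp)=1$. For
  $\Delta=\operatorname{diag}(d-1,-1,\ldots,-1)\in\cL(\CC^d)$, $\CG(\Delta^\perp)\geq\log d$.
\end{proposition}
\begin{proof}
The second claim follows from Theorem~\ref{thm:gamma} with $T=-\Delta$. The code
$\sqrt{\Delta_+}\pm\sqrt{\Delta_-}$ shows that $\CE(\Delta^\perp)\geq1$.

For the upper bound write $\Delta\propto\rho_0-\rho_1$, where $\rho_b$ is a state on $A_b$ and
$A=A_0\oplus A_1$. Let $\psi_b$ be a pure state on $A\ox A$ with both marginals equal to $\rho_b$.
We describe a channel $\cN$ by its Stinespring isometry. The environment has a counter and $L+1$
copies of $A$; the receiver has a counter and $L$ copies of $A$. An input vector in $A_b$ is mapped
to the uniform superposition, over $j=1,\ldots,L$, of the following vectors. The environment's
counter shows $j$ and the receiver's shows $j-1+b$. The input is stored in the environment's
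register number $j+b$. Its other $L$ registers are paired in order with those of the receiver; the
first $j-1+b$ pairs are in the state $\psi_0$ and the rest are in $\psi_1$. The counters make the
images of $A_0$ and $A_1$ orthogonal, so this is an isometry.

For both inputs $\rho_0$ and $\rho_1$, the environment obtains
$\frac1L\sum_j\proj j\ox\rho_0^{\ox j}\ox\rho_1^{\ox(L+1-j)}$. So the complementary channel
annihilates $\Delta$. This means that the graph of $\cN$ is contained in $\Delta^\perp$~\cite{DSW},
and every code for $\Delta^\perp$ or its powers works for $\cN$.

Put $\sigma_i=\proj i\ox\rho_0^{\ox i}\ox\rho_1^{\ox(L-i)}$ and
$\Sigma=\frac2L\sum_{i=0}^L\sigma_i$. For every input state on $A_b$ the receiver obtains
$\frac1L\sum_{i=b}^{L-1+b}\sigma_i\leq\frac12\Sigma$. With $\Pi_b$ the projection onto $A_b$, the map
\[
  X\mapsto2(\Pi_0X\Pi_0+\Pi_1X\Pi_1)-X=(\Pi_0-\Pi_1)X(\Pi_0-\Pi_1)
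\]
is completely positive, and hence so is $X\mapsto(\tr X)\Sigma-\cN(X)$. Consider an assisted code
with $N$ messages for $n$ uses, and let $\omega$ be the receiver's half of the shared state. The $N$
final states are mutually orthogonal, and each is at most $\Sigma^{\ox n}\ox\omega$. Therefore
$N\leq(\tr\Sigma)^n=(2+2/L)^n$. Let $L\to\infty$.
\end{proof}

In particular $\CG-\CE$ is unbounded. Equivalently, by Theorem~\ref{thm:gamma}, a channel of capacity
one bit can contribute arbitrarily many bits when it is used together with enough copies of $\Gamma$.

\section{Beyond the threshold?}
\label{sec:open}

We end with the limits of these results, stated as questions.
\begin{itemize}
  \item Can $\CE$ or $\CG$ be approximated to any prescribed accuracy by an algorithm? Our proof
    does not exclude this. The gain in Lemma~\ref{lemma:proof} is a factor $K/(K-1)$, and $K$ grows
    with the length of the derivation.

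  \item Is the threshold problem for $\CE$ undecidable for classical channels alone? For $\CG$ it
    is, but our statement for $\CE$ needs the quantum factor $\Gamma$. A classical graph with
    $\alpha=\vartheta$ cannot replace it, by the Lov\'asz bound. Is there at least a classical graph
    that does the work of $\Lambda$?

  \item Is $\iota$ multiplicative, as $\cvartheta$ is? By Theorem~\ref{thm:gamma} this would give
    $\CG=\log\iota$ and make $\CG$ additive. It would not conflict with
    Theorem~\ref{thm:undecidable}, since the dimension of $R$ in the definition of $\iota$ is
    unbounded.

  \item Does $\CE(S)\leq\log(1+\dim S^\perp)$ hold when $\dim S^\perp>1$?
\end{itemize}

\end{document}
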